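\documentclass[aps,pra,onecolumn]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\kket}[1]{\vert #1\rangle\!\rangle}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{Exact Catalytic Relative Majorization of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

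\begin{abstract}
When can one pair of quantum states be converted exactly into another, using a catalyst whose reduced state must be returned? For commuting pairs, Rethinasamy and Wilde answered this question in terms of the relative entropy and the min-relative entropy. We show that their criterion fails for quantum states, which obey a continuum of further laws, and we find the criterion that replaces it. Our setting is a finite-dimensional state of arbitrary rank together with any number of reference states, the first of them invertible. The catalyst has one state for the first hypothesis and a second state, with the same support, for all of the references. Conversion then requires a condition on Kraus spaces and the inequality $W\geq0$, and it is guaranteed by the same condition and $W>0$. Here $W$ is the value of a convex program on a single copy, which semidefinite programs approximate with a known error. For pairs in which the support of the source or of the target commutes with its reference, we obtain a necessary and sufficient entropic criterion that holds without the equal-support assumption on the catalyst. Our construction also shows that every conversion of pairs allowed by the relative entropy can be achieved up to error $\varepsilon$ with a catalyst of $O(\log(\beta/\varepsilon))$ qubits, provided that the eigenvalues of the references are at least $e^{-\beta}$.
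\end{abstract}


\maketitle

\section{Introduction}

What does it mean for one experiment to be more informative than another? Following Blackwell \cite{Blackwell}, a pair $(p,q)$ of probability distributions is at least as informative as $(p',q')$ if a single channel takes $p$ to $p'$ and $q$ to $q'$. This order is now called relative majorization \cite{Renes}. It governs the resource theory of asymmetric distinguishability \cite{WW,BST} and, when $q$ is a Gibbs distribution, microscopic thermodynamics \cite{Brandao}.

The order simplifies dramatically in the presence of a catalyst that may become correlated with the output. Building on work of M\"uller \cite{Muller}, Rethinasamy and Wilde \cite{RW} considered a catalyst pair $(r,\eta)$, with $\eta$ uniform on the support of $r$. The channel must take $q\otimes\eta$ to $q'\otimes\eta$, and it must take $p\otimes r$ to a distribution with marginals $p'$ and $r$. For rational $q,q'$ of full support and pairs with different relative spectra, they proved that this is possible exactly when
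\begin{equation}
D(p\Vert q)>D(p'\Vert q')\quad\text{and}\quad D_0(p\Vert q)\geq D_0(p'\Vert q'),
\label{eq:RW}
\end{equation}
where $D$ is the relative entropy and $D_0$ is the min-relative entropy. Their main open question was whether their results survive for quantum states and quantum catalysts. They also asked about more than two distributions, and about catalysts whose second state is not uniform.

Shiraishi and Sagawa \cite{SS} settled the approximate version of the quantum question: if an arbitrarily small error in the first output state is tolerated, then the relative entropy alone decides. This does not settle the exact version. The second condition in \eqref{eq:RW} concerns supports, which are invisible to approximation, and the support of a quantum state need not commute with the reference state.

In this paper we treat the exact problem, and we find that \eqref{eq:RW} has no direct quantum analogue. For example, no catalyst enables the qubit transformation
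\begin{equation}
\big(\proj{0},\operatorname{diag}(\tfrac14,\tfrac34)\big)\longrightarrow
\big(\proj{+},\operatorname{diag}(\tfrac1{10},\tfrac9{10})\big),
\label{eq:example}
\end{equation}
although $D$ falls from $\ln4$ to $\ln\frac{10}{3}$ and $D_0$ falls from $\ln 4$ to $\ln2$. The correct statement keeps the two-part form of \eqref{eq:RW}, but both parts change. For catalysts whose two states have equal supports, as in \cite{RW}, the condition on $D_0$ becomes the existence of two channels with the same Kraus space. The condition on $D$ becomes the positivity of a number $W$, the largest amount of work that one copy can deposit in a coherent battery while undergoing the transformation. The criterion covers any number of reference states, and it leaves undecided only the borderline $W=0$.

Two observations drive the proof. First, a catalytic protocol of any size gives rise to an analytic family of Stinespring operators acting on the system alone. Second, every such family can be run on an energy ladder, in the manner of \AA berg's coherent reservoir \cite{Aberg}, and we show how to close the ladder into a finite, exactly returned catalyst. The usual catalysts store many copies of the system \cite{Duan,SS}. Ours stores none, which is why it can respect exact constraints on supports and why it is small.

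\section{Main result}
\label{sec:main}

We state our results here and prove them in Appendices~\ref{app:thm1}--\ref{app:cor}, after collecting notation and lemmas in Appendices~\ref{app:not} and \ref{app:lem}. All systems are finite dimensional, apart from an auxiliary ladder used in one proof. A \emph{tuple} $\bX=(\rho;\sigma_1,\ldots,\sigma_m)$ consists of states on a system $S$, with $\sigma_1$ invertible. The target $\bX'=(\rho';\sigma'_1,\ldots,\sigma'_m)$ is a tuple on a system $S'$. A \emph{pair} is a tuple with $m=1$.

\begin{definition}
A \emph{catalyst} consists of states $\tau,\omega$ on a system $C$, with $\omega$ invertible. It is \emph{faithful} if $\tau$ is invertible too. It \emph{converts} $\bX$ to $\bX'$ if there is a channel $\Lambda$ from $SC$ to $S'C$ such that
\begin{equation}
\Lambda(\sigma_j\otimes\omega)=\sigma'_j\otimes\omega\qquad(j=1,\ldots,m),
\label{eq:ref}
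\end{equation}
and $t:=\Lambda(\rho\otimes\tau)$ has marginals $\rho'$ and $\tau$. Conversion is possible \emph{with vanishing correlations} if, for each $\gamma>0$, the catalyst and channel can be chosen with $D(t\Vert\rho'\otimes\tau)<\gamma$.
\end{definition}

The \emph{Kraus space} $\cK(\Phi)$ of a completely positive map $\Phi$ is the linear span of its Kraus operators.

\begin{definition}
The tuple $\bX$ is \emph{linked} to $\bX'$ if there are channels $M$ and $N$ with
\begin{equation}
M(\rho)=\rho',\qquad N(\sigma_j)=\sigma'_j\quad(j=1,\ldots,m),\qquad \cK(M)=\cK(N).
\label{eq:linked}
\end{equation}
\end{definition}

Averaging two solutions of \eqref{eq:linked} adds their Kraus spaces. Hence there is a largest such space, which we call $\cK$.

\begin{definition}
Let $\bX$ be linked to $\bX'$. An \emph{admissible family} is a finite sum
\begin{equation}
V(z)=\sum_w e^{zw/2}\,V_w,\qquad z\in\mathbb{C},
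\end{equation}
with real \emph{frequencies} $w$ and operators $V_w\in\cK\otimes E$ from $S$ to $S'E$, where $E$ is any environment, such that for all real $y$ and all $j$,
\begin{align}
V(iy)^\dagger V(iy)&=I,\label{eq:A1}\\
\Tr_E\big[V(1+iy)\,\sigma_j\,V(1+iy)^\dagger\big]&=\sigma'_j.\label{eq:A2}
\end{align}
Its \emph{output} and \emph{gain} are
\begin{equation}
\out(V):=\Tr_E\big[V(0)\rho V(0)^\dagger\big],\qquad
g(V):=\frac{d}{dx}\Tr\big[V(x)\rho V(x)^\dagger\big]\Big|_{x=0}.
\end{equation}
We set $W:=\sup\{g(V): V\text{ admissible},\ \out(V)=\rho'\}$.
\end{definition}

One should think of $V_w$ as the amplitude for depositing work $w$ in a battery. Then \eqref{eq:A1} expresses conservation of probability, and \eqref{eq:A2} expresses preservation of the references.

\begin{theorem}[One-Shot Characterization of Exact Transformations]
\label{thm:main}
For tuples $\bX$ and $\bX'$, the following conditions are equivalent:
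\begin{enumerate}
\item $\bX$ is linked to $\bX'$ and $W\geq0$.
\item For any two distinct full-support distributions $a,b$ on a bit, the tuple $(\rho\otimes a;\sigma_1\otimes b,\ldots,\sigma_m\otimes b)$ can be converted to $\bX'$ by faithful catalysts with vanishing correlations.
\end{enumerate}
Moreover, statement 1 holds whenever a faithful catalyst converts $\bX$ itself to $\bX'$. Conversely, if $\bX$ is linked to $\bX'$ and $W>0$, then $\bX$ itself can be converted to $\bX'$ by faithful catalysts with vanishing correlations.
\end{theorem}

The coin $(a,b)$ in statement 2 can be arbitrarily weak, and its only purpose is to break the tie at $W=0$.

The criterion involves no regularization, and it can be evaluated. The space $\cK$ is found by facial reduction \cite{BW}. Starting from the space of all operators, one alternately passes to the largest Kraus space of a channel $M$, and of a channel $N$, that lies in the current space and satisfies its equation in \eqref{eq:linked}. Either no such channel exists at some stage, or the process stabilizes at $\cK$. To evaluate $W$, let $W_{h,d}$ be the supremum defining it, restricted to frequencies $hk$ with integer $|k|\leq d$. This is a semidefinite program in one matrix of size $(2d+1)\dim\cK$.

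\begin{theorem}[Semidefinite Approximation]
\label{thm:sdp}
Let $\bX$ be linked to $\bX'$, and let $h\in(0,1]$. Then $W$ is finite, and there is a constant $C$, which can be bounded explicitly in terms of $h$ and the tuples, such that
\begin{equation}
W-h-\frac{C}{\ln d}\leq W_{h,d}\leq W\qquad\text{for all } d\geq C.
\end{equation}
\end{theorem}

We next turn to pairs, for which we write $\sigma=\sigma_1$. Let $P$ and $P'$ be the support projections of $\rho$ and $\rho'$, so that $D_0(\rho\Vert\sigma)=-\ln\Tr[P\sigma]$. For $0<|s|\leq1$, define
\begin{equation}
\sigma^{[s]}:=(P\sigma^{-s}P)^{-1/s},\qquad D^{[s]}(\rho\Vert\sigma):=\Tr\big[\rho(\ln\rho-\ln\sigma^{[s]})\big],
\end{equation}
with the outer power taken on the range of $P$. Define $\sigma'^{[s]}$ in the same way from $P'$, and put $D^{[0]}:=D$. If $P$ commutes with $\sigma$, then $D^{[s]}=D$ for all $s$. The next two theorems apply to all catalysts, faithful or not.

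\begin{theorem}[Entropic Criteria for Pairs]
\label{thm:pairs}
Suppose that no channel takes the pair $(\rho,\sigma)$ to the pair $(\rho',\sigma')$ without a catalyst.
\begin{enumerate}
\item[(a)] If $P\sigma=\sigma P$, then some catalyst converts $(\rho,\sigma)$ to $(\rho',\sigma')$ if and only if
\begin{equation}
D(\rho\Vert\sigma)>D^{[1]}(\rho'\Vert\sigma')\quad\text{and}\quad D_0(\rho\Vert\sigma)\geq-\ln\Tr\sigma'^{[1]}.
\end{equation}
\item[(b)] If $P'\sigma'=\sigma'P'$, then some catalyst converts $(\rho,\sigma)$ to $(\rho',\sigma')$ if and only if one of the following holds:
\begin{align}
D(\rho\Vert\sigma)>D(\rho'\Vert\sigma')\quad&\text{and}\quad D_0(\rho\Vert\sigma)>D_0(\rho'\Vert\sigma'),\\
D^{[-1]}(\rho\Vert\sigma)>D(\rho'\Vert\sigma')\quad&\text{and}\quad D_0(\rho\Vert\sigma)=D_0(\rho'\Vert\sigma').
\end{align}
\end{enumerate}
In both cases, faithful catalysts and vanishing correlations suffice.
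\end{theorem}

For commuting pairs, both parts reduce to \eqref{eq:RW}. In the example \eqref{eq:example}, we have $\Tr\sigma'^{[1]}=9/50<1/4$, so part (a) forbids the transformation.

\begin{theorem}[A Continuum of Second Laws]
\label{thm:laws}
If some catalyst converts $(\rho,\sigma)$ to $(\rho',\sigma')$, then
\begin{equation}
D^{[s]}(\rho\Vert\sigma)\geq D^{[s]}(\rho'\Vert\sigma')\qquad\text{for all } s\in[0,1].
\label{eq:laws}
\end{equation}
No subinterval of these conditions is redundant. Given $0<s_1<s_2<1$, there are pure states $\rho,\rho'$ in dimension four and a common reference $\sigma=\sigma'$ such that $D_0$ strictly decreases and \eqref{eq:laws} holds strictly for $s\notin[s_1,s_2]$, while \eqref{eq:laws} fails for $s\in(s_1,s_2)$.
\end{theorem}

We close this section with two consequences of the construction behind Theorem~\ref{thm:main}. The first concerns approximate conversion.

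\begin{corollary}
\label{cor:small}
Let $\beta\geq1$ and $\varepsilon\in(0,1)$. Suppose that all eigenvalues of $\sigma$ and $\sigma'$ are at least $e^{-\beta}$, and that $D(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma')$. Then there are a faithful catalyst and a channel satisfying \eqref{eq:ref} such that $\Tr_{S'}t=\tau$ and $\Vert t-\rho'\otimes\tau\Vert_1\leq\varepsilon$. The dimension of the catalyst is bounded by a universal polynomial in $\beta/\varepsilon$.
\end{corollary}

The second concerns classical tuples $(p;q_1,\ldots,q_m)$. Write $\bq(x):=(q_1(x),\ldots,q_m(x))$. Let $\phi$ range over the minima of finitely many linear forms on $\mathbb{R}^m$, each of which is positive at every $\bq(x)$. Let $\phi(\bq)$ denote the unnormalized distribution $x\mapsto\phi(\bq(x))$.

\begin{corollary}
\label{cor:classical}
Suppose that all distributions in two classical tuples have full support, and that some stochastic matrix with strictly positive entries takes each $q_j$ to $q'_j$. Put
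\begin{equation}
\Delta:=\inf_\phi\big[D(p\Vert\phi(\bq))-D(p'\Vert\phi(\bq'))\big].
\end{equation}
If some catalyst, classical or quantum, converts the first tuple to the second, then $\Delta\geq0$. If $\Delta>0$, then conversion is possible with vanishing correlations, using a classical channel and a classical catalyst $(r,\eta)$ with $\eta$ uniform on the support of $r$.
\end{corollary}

\section{Discussions and Implications}

The number $W$ generalizes the drop in relative entropy. For pairs of invertible states, $\cK$ contains all operators, and the family
\begin{equation}
V(z)=\kket{\sigma'^{z/2}\rho'^{(1-z)/2}}\otimes\rho^{z/2}\sigma^{-z/2}
\label{eq:basic}
\end{equation}
is admissible, with output $\rho'$ and gain $D(\rho\Vert\sigma)-D(\rho'\Vert\sigma')$. Here $\kket{A}:=\sum_iA\ket{i}\otimes\ket{i}$ lies in $S'$ and one part of the environment, and the second factor sends $S$ to the other part. This gain is optimal. Indeed, for any admissible $V$ with output $\rho'$, the Hilbert--Schmidt norm of $\rho'^{z/2}\sigma'^{-z/2}V(z)\sigma^{z/2}\rho^{(1-z)/2}$ equals one on the lines $\re z=0$ and $\re z=1$. By the three-lines theorem, its derivative at $x=0$ is not positive, and this is the required bound. Table~\ref{tab} compares the resulting criteria.

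\begin{table}[h]
\begin{tabular}{|l|l|l|}
\hline
States & Approximate & Exact\\
\hline
Commuting pairs & $D$ \cite{RW} & $D$ and $D_0$ \cite{RW}\\
Pairs with $P\sigma=\sigma P$ or $P'\sigma'=\sigma'P'$ & $D$ \cite{SS} & \textbf{Theorem~\ref{thm:pairs}}\\
General pairs, faithful catalyst & $D$ (\cite{SS}, Corollary~\ref{cor:small}) & \textbf{Linked, sign of $W$}\\
General tuples, faithful catalyst & --- & \textbf{Linked, sign of $W$}\\
\hline
\end{tabular}
\caption{Conditions governing conversion by catalysts with correlations. In the last two rows, the exact criterion does not decide the case $W=0$.}
\label{tab}
\end{table}

In thermodynamic language, $\sigma$ is a Gibbs state and $D$ measures free energy. Theorem~\ref{thm:pairs}(a) says that preparing a rank-deficient state exactly from an incoherent source costs $D^{[1]}$, which can exceed the free energy when the support has coherence between energy levels. Correlations with a catalyst do not remove this surcharge. Theorem~\ref{thm:laws} shows that exact conversion brings back a continuum of second laws, different from the R\'enyi laws of \cite{Brandao}.

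Corollary~\ref{cor:small} is most striking for large systems. A Gibbs state of $n$ spins, with bounded local interactions and fixed temperature, has $\beta=O(n)$. A catalyst of $O(\log(n/\varepsilon))$ qubits then enables, up to error $\varepsilon$, every Gibbs-preserving transformation that the free energy allows. This is consistent with the lower bounds of \cite{RT}, which concern the free energy of the catalyst and not its dimension.

Finally, the uniform second state of \cite{RW} cannot be kept for quantum states. Suppose that $\tau$ commutes with $\omega$, and that $\rho'$ commutes with $\sigma'$. The catalyst can then be read before the system is measured, so the measured relative entropy satisfies $D_M(\rho\otimes\tau\Vert\sigma\otimes\omega)=D_M(\rho\Vert\sigma)+D(\tau\Vert\omega)$. Measuring the output shows that conversion requires $D_M(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma')$, and $D_M<D$ for noncommuting invertible states \cite{BFT}.

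\section{Related work}

The closest results are those of \cite{Muller,RW,SS} described above, the unitary version of Wilming \cite{Wilming}, and the recent work of Lai and Zhang \cite{LZ}. For thermal operations, Lai and Zhang characterize exact correlated catalysis when the target has full rank or the free energies are equal. They find a symmetry obstruction for rank-deficient targets and list the characterization of that case as open. Our operations are the larger class of all channels preserving the references. We borrow two devices that appear in their work: surrounding the target by a simplex of approximate outputs, and cancelling the catalyst from multiplicative analytic invariants. In many resource theories, approximate correlated catalysis is equivalent to a many-copy conversion problem \cite{APS}. Theorem~\ref{thm:main} instead reduces the exact problem to one copy.

Translation-invariant batteries were developed in \cite{Aberg,SSP}. For classical systems and incoherent batteries, \eqref{eq:A2} is the Gibbs-stochastic condition for fluctuating work \cite{AMOP}. Our use of analytic families is inspired by Beigi's interpolation proof of data processing \cite{Beigi}. Roy \cite{Roy} has recently used complex interpolation to classify the additive quantum R\'enyi divergences of invertible states. Catalysis without correlations has been studied for classical tuples \cite{FFHT}, for pairs of flat states \cite{VTH}, and for submajorization of quantum tuples \cite{BV}, and it is governed there by families of R\'enyi divergences. The operator $\sigma^{[1]}$ is the shorted operator of Anderson and Trapp \cite{AT}.

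\section{Conclusion}

For faithful catalysts, exact catalytic relative majorization of quantum tuples is decided, away from the borderline $W=0$, by a condition on Kraus spaces and the sign of a single-copy convex program. For pairs in which either support commutes with its reference, we have given a complete entropic criterion for all catalysts.

Several questions remain. We have not characterized conversion by non-faithful catalysts outside the cases of Theorem~\ref{thm:pairs}; there we have only necessary conditions such as Theorem~\ref{thm:laws}. We do not know which tuples with $W=0$ can be converted without a coin. The rate in Theorem~\ref{thm:sdp} is slow, and it would be useful to know whether $W$ can be computed efficiently. It would also be interesting to let the catalyst have a different state for each reference, and to adapt the criterion to thermal operations.

\appendix

\section{Notations and Definitions}
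\label{app:not}

\subsection{Admissible families}

Inequalities between maps refer to their Choi matrices. The Choi matrix of $\Phi$ has support $\cK(\Phi)$, where operators carry the Hilbert--Schmidt inner product. For linked tuples, we fix a solution $(M_0,N_0)$ of \eqref{eq:linked} with Kraus space $\cK$. We write $\cA$ for the affine hull of the states $M(\rho)$, where $M$ ranges over channels with $\cK(M)\subseteq\cK$. The output of every admissible family lies in $\cA$.

Comparing Fourier coefficients shows that \eqref{eq:A1} and \eqref{eq:A2} are equivalent to the following identities, for every real $\delta$:
\begin{equation}
\sum_{w'-w=\delta}V_w^\dagger V_{w'}=\mathbf{1}_{\delta=0}\,I,\qquad
\sum_{w'-w=\delta}e^{(w+w')/2}\Tr_E\big[V_{w'}\sigma_jV_w^\dagger\big]=\mathbf{1}_{\delta=0}\,\sigma'_j.
\label{eq:fourier}
\end{equation}
With $v_w:=V_w\rho^{1/2}$ and $v:=\sum_wv_w$, we have
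\begin{equation}
g(V)=\sum_ww\,\re\langle v,v_w\rangle,\qquad\sum_w\langle v,v_w\rangle=1.
\label{eq:gain}
\end{equation}
A \emph{mixture} $\sqrt{\lambda}\,V\oplus\sqrt{1-\lambda}\,V'$ of admissible families, on the direct sum of their environments, is admissible. Its output and gain are the corresponding averages. A family is \emph{incoherent} if it is a direct sum of terms with one frequency each.

A \emph{lattice family} of spacing $h$ and degree $d$ has frequencies $hk$ with integer $|k|\leq d$. We write it as $V[\zeta]=\sum_kV_k\zeta^k$, where $\zeta=e^{hz/2}$, and we put $v(\theta):=V[e^{i\theta}]\rho^{1/2}$, so that $\Vert v(\theta)\Vert_2=1$. Regard $(V_k)_k$ as a vector in $\mathbb{C}^{2d+1}\otimes\cK\otimes E$. Its reduced operator on $\mathbb{C}^{2d+1}\otimes\cK$ is its \emph{Gram matrix}. Every positive semidefinite matrix arises in this way. The left sides of \eqref{eq:fourier}, the output, and the gain are linear in the Gram matrix, so $W_{h,d}$ is a semidefinite program.

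\subsection{Known results}

We use the following facts.
\begin{enumerate}
\item[(F1)] The conditional entropy $H(S'|C)$ is continuous in trace distance, with a modulus that depends only on $\dim S'$ \cite{Winter}.
\item[(F2)] If $\alpha$ is invertible and $D(\Lambda(\xi)\Vert\Lambda(\alpha))=D(\xi\Vert\alpha)$ for a channel $\Lambda$, then some channel takes $(\Lambda(\xi),\Lambda(\alpha))$ back to $(\xi,\alpha)$. If all four operators are invertible, then also $\Lambda^\dagger(\Lambda(\xi)^{iy}\Lambda(\alpha)^{-iy})=\xi^{iy}\alpha^{-iy}$ for all real $y$ \cite{Petz}.
\item[(F3)] For $\alpha>0$, a unital $*$-subalgebra invariant under $X\mapsto\alpha^{iy}X\alpha^{-iy}$ is the range of a conditional expectation that preserves $\Tr[\alpha\,\cdot\,]$ \cite{Takesaki}.
\item[(F4)] For $\alpha>0$ and $r\in[0,1]$, put $\Vert X\Vert_{r,\alpha}:=\Vert\alpha^{-r/2}X\alpha^{-r/2}\Vert_{1/(1-r)}$. These norms form a complex interpolation scale in $r$. Every channel with $\Lambda(\alpha)>0$ satisfies $\Vert\Lambda(X)\Vert_{r,\Lambda(\alpha)}\leq\Vert X\Vert_{r,\alpha}$ for all $X$. For a state $\xi$, the sandwiched R\'enyi divergence $r^{-1}\ln\Vert\xi\Vert_{r,\alpha}$ tends to $D(\xi\Vert\alpha)$ as $r\to0$ \cite{Beigi}.
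\end{enumerate}

\section{Technical Lemmas}
\label{app:lem}

\begin{lemma}[Two frequencies]
\label{lem:two}
Let $\Phi,\Psi\geq0$ and $a>0$ satisfy $e^{-a}\Phi\leq\Psi\leq e^{a}\Phi$. Then there are $\Phi_\pm\geq0$ with $\Phi=\Phi_++\Phi_-$ and $\Psi=e^a\Phi_++e^{-a}\Phi_-$.
\end{lemma}

\begin{proof}
Take $\Phi_+=(\Psi-e^{-a}\Phi)/(2\sinh a)$ and $\Phi_-=(e^a\Phi-\Psi)/(2\sinh a)$.
\end{proof}

\begin{lemma}[Interior points]
\label{lem:interior}
For linked tuples, there are constants $\kappa\geq1$ and $a_0,b_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Every completely positive $\Phi$ with $\cK(\Phi)\subseteq\cK$ satisfies $\Phi\leq\kappa\Tr[\Phi(\sigma_1)]\,N_0$.
\item[(ii)] If $a\geq a_0$, then every $\xi\in\cA$ with $\Vert\xi-\rho'\Vert_1\leq b_0$ is the output of an incoherent admissible family with frequencies $\pm a$ and gain at least $-a$.
\end{enumerate}
\end{lemma}

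\begin{proof}
The Choi matrices of $M_0$ and $N_0$ are positive definite on $\cK$. The Choi matrix of $\Phi$ has trace $\Tr\Phi(I)\leq\Vert\sigma_1^{-1}\Vert\Tr\Phi(\sigma_1)$, which gives (i).

The map $M\mapsto M(\rho)$ sends the affine space of trace-preserving maps with Hermitian Choi matrix supported on $\cK$ onto $\cA$, and it is therefore open. So every $\xi\in\cA$ close to $\rho'$ equals $M(\rho)$ for a channel with $M_0/2\leq M\leq2M_0$. For a suitable $a_0$, all these channels satisfy $e^{-a_0}M\leq N_0\leq e^{a_0}M$. Apply Lemma~\ref{lem:two} to $(M,N_0)$, and let $V_\pm$ be Stinespring operators of $\Phi_\pm$. Then $e^{za/2}V_+\oplus e^{-za/2}V_-$ has the properties in (ii).
\end{proof}

\begin{lemma}[From catalysts to families]
\label{lem:nec}
Let $\tau,\omega$ and $\tau',\omega'$ be invertible states on $C$ and $C'$. Let $\Lambda$ be a channel from $SC$ to $S'C'$ such that $\Lambda(\sigma_j\otimes\omega)=\sigma'_j\otimes\omega'$ for all $j$, and such that $\Lambda(\rho\otimes\tau)$ has marginals $\rho'$ and $\tau'$. Then $\bX$ is linked to $\bX'$, and
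\begin{equation}
W\geq D(\tau'\Vert\omega')-D(\tau\Vert\omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be a Stinespring isometry of $\Lambda$ with environment $F$. Since $\tau$ and $\omega$ are invertible, the channels $\Tr_{C'}\Lambda(\,\cdot\otimes\tau)$ and $\Tr_{C'}\Lambda(\,\cdot\otimes\omega)$ both have the Kraus space spanned by the operators $\langle c',f|U|c\rangle$. Hence the tuples are linked, and these operators belong to $\cK$. Define
\begin{equation}
\hat U(z):=\tau'^{z/2}\omega'^{-z/2}\,U\,\omega^{z/2}\tau^{(1-z)/2},\qquad
V(z):=\sum_c\hat U(z)\ket{c}\otimes\ket{c},
\end{equation}
where the environment $E$ consists of $C'$, $F$, and a copy of $C$. Then
\begin{equation}
V^\dagger V=\Tr_C[\hat U^\dagger\hat U],\qquad \Tr_E[VXV^\dagger]=\Tr_{C'F}[\hat U(X\otimes I)\hat U^\dagger].
\end{equation}
For $z=iy$, we have $\hat U^\dagger\hat U=I\otimes\tau$, which gives \eqref{eq:A1}. For $z=1+iy$, the factors to the right of $U$ turn $\sigma_j\otimes I$ into $\sigma_j\otimes\omega$. The channel turns this into $\sigma'_j\otimes\omega'$, and the factors to the left of $U$ turn the result into $\sigma'_j\otimes\tau'$. This gives \eqref{eq:A2}. Clearly $\out(V)=\rho'$. Finally,
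\begin{equation}
\Tr[V(x)\rho V(x)^\dagger]=\Tr\big[\omega'^{-x/2}\tau'^{x}\omega'^{-x/2}\,\Lambda(\rho\otimes\omega^{x/2}\tau^{1-x}\omega^{x/2})\big],
\end{equation}
whose derivative at $x=0$ is $D(\tau'\Vert\omega')-D(\tau\Vert\omega)$.
\end{proof}

\begin{lemma}[Rounding to a lattice]
\label{lem:round}
Let $V$ be admissible with frequencies $|w|\leq w_*$, and let $h>0$. There is an admissible lattice family of spacing $h$ and degree at most $w_*/h+2$, with the same output and with gain at least $g(V)-h$. It is incoherent if $V$ is.
\end{lemma}

\begin{proof}
Let $r$ be uniform on $[0,h)$, and put $k_w:=\lceil(w-r)/h\rceil$ and $u_w:=hk_w+r-w$. Each $u_w$ is uniform on $[0,h)$, so $\E[hk_w]=w$. If $w'-w=\delta$, then $u_{w'}\equiv u_w-\delta$ modulo $h$, and $h(k_{w'}-k_w)=u_{w'}-u_w+\delta$. Thus the joint law of $(u_w,u_{w'},k_{w'}-k_w)$ depends only on $\delta$.

Let $c:=\E e^{u_w}$. Since $e^r/c\in[e^{-h},e^h]$, there is a random sign $J=\pm1$ with $\E[e^{hJ}\,|\,r]=e^r/c$. Consider the mixture over $(r,J)$ of the sums $\sum_w\zeta^{k_w+J}V_w$; only finitely many different sums occur.

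For $\zeta=e^{i\theta}$, the coefficient of $V_w^\dagger V_{w'}$ in \eqref{eq:A1} is $\E e^{i\theta(k_{w'}-k_w)}$. For $\zeta=e^{h/2+i\theta}$, the coefficient of $\Tr_E[V_{w'}\sigma_jV_w^\dagger]$ in \eqref{eq:A2} is
\begin{equation}
e^{(w+w')/2}\cdot c^{-1}\E\big[e^{(u_w+u_{w'})/2}e^{i\theta(k_{w'}-k_w)}\big].
\end{equation}
Apart from the factor $e^{(w+w')/2}$, both coefficients depend only on $\delta$ and equal one at $\delta=0$. So \eqref{eq:fourier} shows that the mixture is admissible. At $\zeta=1$, each sum equals $V(0)$, so the output is unchanged. By \eqref{eq:gain}, the gain changes by $h\,\E J\geq-h$.
\end{proof}

\begin{lemma}[From families to catalysts]
\label{lem:ladder}
Let $V$ be an admissible lattice family of spacing $h\leq1$, degree $d\geq1$, and gain $g>0$, and let $\varepsilon\in(0,1)$. There are a faithful catalyst and a channel satisfying \eqref{eq:ref} such that $t=\Lambda(\rho\otimes\tau)$ obeys
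\begin{equation}
\Tr_{S'}t=\tau,\qquad\Tr_Ct\in\cA,\qquad\Vert t-\out(V)\otimes\tau\Vert_1\leq5\varepsilon.
\end{equation}
The dimension of $C$ is at most a universal polynomial in $d$, $1/h$, $1/g$, $1/\varepsilon$, and $\ln\kappa$.
\end{lemma}

\begin{proof}
We choose the following parameters in order:
\begin{gather*}
\ell:=\big\lceil\max\{(12d^2h/g)^2,(6d/\varepsilon)^2\}\big\rceil,\qquad
s:=\ell+\lceil h^{-1}\ln(4\ell/h)\rceil,\qquad n:=\lceil2h(s+1)/g\rceil,\\
y_0:=nd,\qquad R:=nd+\ell+s,\qquad \nu\in\mathbb{Q}\cap\Big[\frac{h}{4n\kappa},\frac{h}{2n\kappa}\Big],\qquad
q:=\tfrac12\nu e^{-h(y_0+\ell)},\\
K:=\big\lceil R^2\ln(2R^2/(q\varepsilon))\big\rceil,\qquad L:=y_0+K+\ell+nd.
\end{gather*}
The catalyst will have dimension $1+n(L+1)$, which is polynomial as claimed.

\medskip\noindent\textbf{Step 1: the infinite ladder.}
Let $T$ be the shift $\ket{x}\mapsto\ket{x+1}$ on $\ell^2(\mathbb{Z})$, and define
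\begin{equation}
\Omega:=\sum_xe^{-hx}\proj{x},\qquad U:=\sum_kV_k\otimes T^k,\qquad\cU(\,\cdot\,):=\Tr_E[U\,\cdot\,U^\dagger].
\end{equation}
By \eqref{eq:fourier}, $U$ is an isometry. Since $T^k\Omega^{1/2}=e^{hk/2}\Omega^{1/2}T^k$, the same equations give
\begin{equation}
\cU(\sigma_j\otimes\Omega)=\sigma'_j\otimes\Omega,
\label{eq:laddergibbs}
\end{equation}
where each matrix element is a finite sum.

Let $\varphi_y$ be the pure state that is a uniform superposition of $y,\ldots,y+\ell-1$; we call $y$ its \emph{offset}. Let $\chi_y^i$ be the result of applying the channel $\chi\mapsto\Tr_{S'}\cU(\rho\otimes\chi)$ to it $i$ times. In the Fourier representation, $T=e^{i\theta}$ with $\theta\in[-\pi,\pi]$, and $U$ is multiplication by $V[e^{i\theta}]$. Hence all the states $\chi_y^i$ give $\theta$ the same distribution. It satisfies $\E(1-\cos\theta)=1/\ell$, and so $\E\theta^2\leq9/\ell$. Bernstein's inequality for trigonometric polynomials gives $\Vert v'(\theta)\Vert_2\leq d$ and $\Vert v''(\theta)\Vert_2\leq d^2$. Comparing $U$ with $V[1]\otimes I$, we obtain
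\begin{equation}
\Vert\cU(\rho\otimes\chi_y^i)-\out(V)\otimes\chi_y^i\Vert_1\leq2\big(\E\Vert v(\theta)-v(0)\Vert_2^2\big)^{1/2}\leq6d/\sqrt\ell\leq\varepsilon.
\label{eq:packet}
\end{equation}
The position operator is $-i\partial_\theta$, so one step raises the mean position by $\E\mu(\theta)$, where $\mu:=\langle v,-iv'\rangle$ is real. We have $\mu(0)=g/h$ and $|\mu'|\leq2d^2$, and therefore $\E\mu(\theta)\geq g/h-6d^2/\sqrt\ell\geq g/(2h)$. Let $x$ be the outcome of a position measurement on $\chi_y^n$, and let $Y:=x-s-y$. The law of $Y$ does not depend on $y$, and
\begin{equation}
\E Y\geq1,\qquad|Y|\leq R.
\label{eq:drift}
\end{equation}

\medskip\noindent\textbf{Step 2: the finite channel.}
Let $C_1$ consist of a clock with values $1,\ldots,n$ and the ladder levels $0,\ldots,L$, and let $\Pi$ project onto these levels. Put $\Omega_1:=I\otimes\Pi\Omega\Pi$ and $Z:=\Tr\Omega_1\leq2n/h$. The catalyst is $C:=\mathbb{C}\ket{\varnothing}\oplus C_1$, with
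\begin{equation}
\omega\propto\proj{\varnothing}+\nu\Omega_1.
\end{equation}
We call $\ket{\varnothing}$ the ground state.

Define a trace-nonincreasing map $\cB$ on $C_1$ that begins by measuring the clock. If the clock shows $i<n$, it projects the ladder onto $[d,L-d]$ and sets the clock to $i+1$. If the clock shows $n$, it measures the position $x$. Provided that $x-s\geq y_0$, it then prepares $\varphi_y$ with $y=\min\{x-s,y_0+K\}$ and sets the clock to $1$. All other outcomes count as failure. The output of $\cB$ is supported on the levels $[d,L-d]$.

On the input $\Omega_1$, the state $\varphi_y$ is prepared with weight at most $(2/h)e^{-h(y+s)}$. Also, $\varphi_y$ is at most $e^{h(y+\ell)}$ times the restriction of $\Omega$ to $[y,y+\ell-1]$, and each level lies in at most $\ell$ of these intervals. So the block of $\cB(\Omega_1)$ with clock value $1$ is at most $(2\ell/h)e^{h(\ell-s)}\Omega\leq\Omega/2$. The other blocks are at most $\Omega$. Hence the maps
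\begin{equation}
A(X):=\cU\big(X\otimes\cB(\Omega_1)\big),\qquad
F(X):=\Pi\,\cU\big(X\otimes(I\otimes\Omega-\cB(\Omega_1))\big)\,\Pi
\end{equation}
from $S$ to $S'C_1$ are completely positive. Moreover,
\begin{equation}
(A+F)(\sigma_j)=\sigma'_j\otimes\Omega_1,\qquad
\nu F(\rho)\geq q\,\proj{1}\otimes\cU(\rho\otimes\varphi_{y_0}),
\label{eq:AF}
\end{equation}
where $\ket{1}$ is a clock state. The first relation is \eqref{eq:laddergibbs}, and the second follows from $\Omega\geq e^{-h(y_0+\ell)}\varphi_{y_0}$.

Let $H:=\Tr_{C_1}\circ(A+F)$ and $Z':=\Tr\cB(\Omega_1)$. Then $\cK(H)\subseteq\cK$ and $H(\sigma_j)=Z\sigma'_j$. Lemma~\ref{lem:interior}(i) gives $\nu H\leq N_0$, so that
\begin{equation}
G:=(1+\nu Z')N_0-\nu H
\end{equation}
is completely positive.

The channel $\Lambda$ first measures whether the catalyst is in the ground state. If it is not, then $\Lambda$ applies $\cB$. On success it applies $\cU$, and on failure it applies $N_0$ to the system and prepares $\ket{\varnothing}$. If the catalyst is in the ground state, then $\Lambda$ sends the system operator $X$ to
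\begin{equation}
\nu F(X)+G(X)\otimes\proj{\varnothing}.
\end{equation}
This branch preserves the trace because $\Tr H(X)=Z'\Tr X+\Tr F(X)$.

On the input $\sigma_j\otimes(\proj{\varnothing}+\nu\Omega_1)$, the output block on $C_1$ is $\nu(A+F)(\sigma_j)=\sigma'_j\otimes\nu\Omega_1$. The ground block is $G(\sigma_j)+\nu(Z-Z')\sigma'_j=\sigma'_j$. Thus \eqref{eq:ref} holds. All Kraus operators of $\Lambda$ are sums of products of an element of $\cK$ and an operator on $C$, so the system marginal of $\Lambda(\rho\otimes\tau)$ lies in $\cA$ for every state $\tau$.

\medskip\noindent\textbf{Step 3: stationary states.}
The channel $\Tr_{S'}\Lambda(\rho\otimes\,\cdot\,)$ has a stationary state. Let $\tau$ be any such state, and put $p:=\langle\varnothing|\tau|\varnothing\rangle$. Let $\pi_y$ be the probability that $\cB$ prepares $\varphi_y$ from $\tau$, increased by $pq$ when $y=y_0$. We claim that
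\begin{equation}
t\geq t_0:=\sum_y\pi_y\sum_{i=1}^n\proj{i}\otimes\cU(\rho\otimes\chi_y^{i-1}),\qquad\Tr[t-t_0]\leq(n+1)p.
\label{eq:t0}
\end{equation}
The ground block of $t$ has trace $p$. For the clock blocks, we use induction on $i$. The term $p\nu F(\rho)$ has total trace at most $p$. By \eqref{eq:AF}, block $1$ of $t-t_0$ is positive and is dominated by block $1$ of that term. For $i<n$, the state $\chi_y^i$ is supported on $[d,L-d]$, so it passes through $\cB$ unchanged. By stationarity, block $i+1$ of $t-t_0$ is the image of block $i$ under a trace-nonincreasing completely positive map, plus block $i+1$ of $p\nu F(\rho)$. Each clock block of $t-t_0$ is therefore positive and has trace at most $p$, which proves \eqref{eq:t0}.

It remains to bound $p$. Consider the random walk that starts at $y_0$, moves from $y$ to $\min\{y+Y,y_0+K\}$, and is killed when it falls below $y_0$. Let $\mathsf{P}$ be its substochastic transition matrix and $\mathsf{n}$ its lifetime. Block $n$ of $\tau$ dominates $\sum_y\pi_y\chi_y^n$, so $\pi\geq\pi\mathsf{P}+pq\,\delta_{y_0}$. Iterating this inequality gives
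\begin{equation}
pq\,\E\mathsf{n}\leq\sum_y\pi_y\leq1/n.
\end{equation}
By \eqref{eq:drift} and the bound $e^{-u}\leq1-u+u^2$ for $|u|\leq1$, we have $\E e^{-Y/R^2}\leq1$. The function $e^{-(y-y_0)/R^2}$ therefore increases in expectation by at most $e^{-K/R^2}$ per step, the increase being due to the cap at $y_0+K$. It starts at one and is at least $1+R^{-2}$ when the walk is killed. By optional stopping, $\E\mathsf{n}\geq R^{-2}e^{K/R^2}\geq2/(q\varepsilon)$. Hence $(n+1)p\leq\varepsilon$.

Combining this with \eqref{eq:packet} and \eqref{eq:t0}, we find that $\Vert t-\out(V)\otimes\xi\Vert_1\leq2\varepsilon$ for some operator $\xi$ on $C$. Tracing out $S'$ gives $\Vert\tau-\xi\Vert_1\leq2\varepsilon$, and so $\Vert t-\out(V)\otimes\tau\Vert_1\leq4\varepsilon$.

\medskip\noindent\textbf{Step 4: faithfulness.}
Mix $\Lambda$, with weight $\lambda$, with the channel that applies $N_0$ to the system and resets the catalyst to $\omega$. This preserves \eqref{eq:ref} and the form of the Kraus operators. Every stationary state now dominates $\lambda\omega$ and is invertible. As $\lambda\to0$, these states accumulate only at stationary states of Step~3. So the error is at most $5\varepsilon$ for small $\lambda$.
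\end{proof}

\begin{lemma}[Cancellation]
\label{lem:cancel}
Let $\alpha,\alpha',\vartheta$ be positive operators with the same supports as $\rho,\rho',\tau$, respectively. Let $\Lambda$ be a channel such that $t=\Lambda(\rho\otimes\tau)$ has marginals $\rho'$ and $\tau$, and $\Lambda(\alpha\otimes\vartheta)\leq\alpha'\otimes\vartheta$. Then $D(\rho\Vert\alpha)\geq D(\rho'\Vert\alpha')$. If equality holds, then some channel takes $(\rho,\alpha)$ to $(\rho',\alpha')$.
\end{lemma}

\begin{proof}
Restrict all systems to the supports. By data processing and operator monotonicity of the logarithm,
\begin{align}
D(\rho\Vert\alpha)+D(\tau\Vert\vartheta)&\geq D(t\Vert\Lambda(\alpha\otimes\vartheta))\geq D(t\Vert\alpha'\otimes\vartheta)\nonumber\\
&=D(t\Vert\rho'\otimes\tau)+D(\rho'\Vert\alpha')+D(\tau\Vert\vartheta).
\label{eq:chain}
\end{align}
This proves the inequality. In the case of equality, $t=\rho'\otimes\tau$ is invertible, and equality in the second step forces $\Lambda(\alpha\otimes\vartheta)=\alpha'\otimes\vartheta$.

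Put $u_y:=\rho^{iy}\alpha^{-iy}$, $u'_y:=\rho'^{iy}\alpha'^{-iy}$, and $c_y:=\tau^{iy}\vartheta^{-iy}$. By (F2), $\Lambda^\dagger(u'_y\otimes c_y)=u_y\otimes c_y$. A unitary that is mapped to a unitary lies in the multiplicative domain of $\Lambda^\dagger$. Hence every word $f$ in these unitaries and their adjoints, with parameters $y_1,\ldots,y_r$, satisfies
\begin{equation}
\Tr[\rho f(u)]\,\Tr[\tau f(c)]=\Tr[\rho'f(u')]\,\Tr[\tau f(c)].
\end{equation}
All factors are analytic in the parameters and nonzero at the origin. Thus $\Tr[\rho f(u)]=\Tr[\rho'f(u')]$ identically. In the same way, $\Tr[\alpha f(u)]=\Tr[\alpha'f(u')]$.

These functionals are faithful, so $u'_y\mapsto u_y$ extends to a $*$-isomorphism $\iota$ of the generated algebras that preserves both functionals. The algebra generated by the $u'_y$ is invariant under conjugation by $\alpha'^{is}$, because $\alpha'^{is}u'_y\alpha'^{-is}=u'^\dagger_su'_{s+y}$. Let $\mathcal{E}$ be the conditional expectation onto it given by (F3). By analytic continuation, the algebra contains $k:=\rho'^{1/2}\alpha'^{-1/2}$. Since $\Tr[\rho'X]=\Tr[\alpha'k^\dagger Xk]$, the map $\mathcal{E}$ preserves $\Tr[\rho'\,\cdot\,]$ as well. The adjoint of $\iota\circ\mathcal{E}$ is the required channel.
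\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm1}

\begin{proof}
\textbf{Necessity.} If a faithful catalyst converts $\bX$ to $\bX'$, then Lemma~\ref{lem:nec} with $(\tau',\omega')=(\tau,\omega)$ gives statement~1. If statement~2 holds, apply the same lemma with the coin counted as part of the input catalyst. We find that the tuples are linked and that $W\geq-D(a\Vert b)$. Letting $a\to b$ gives statement~1.

\medskip\noindent\textbf{Sufficiency of $W>0$.} Let $V$ be admissible with output $\rho'$ and positive gain. Choose a simplex in $\cA$ of full dimension, with barycenter $\rho'$ and with vertices $\xi_i$ within distance $b_0$ of $\rho'$. By Lemma~\ref{lem:interior}(ii), each $\xi_i$ is the output of an admissible family. Mix $V$ with that family, giving the latter a small weight $\lambda>0$. The mixture has positive gain and output $\rho_i:=(1-\lambda)\rho'+\lambda\xi_i$. By Lemma~\ref{lem:round}, we may replace it by a lattice family with the same output and positive gain.

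Lemma~\ref{lem:ladder} now gives faithful catalysts $(\tau_i,\omega_i)$ and channels $\Lambda_i$ whose outputs satisfy $\Vert t_i-\rho_i\otimes\tau_i\Vert_1\leq5\varepsilon$. The system marginals of the $t_i$ lie in $\cA$. For small enough $\varepsilon$, they are the vertices of a simplex that still has $\rho'$ in its relative interior. So $\rho'=\sum_ip_i\Tr_Ct_i$ for a probability vector with all $p_i>0$.

Take $\tau:=\bigoplus_ip_i\tau_i$ and $\omega\propto\bigoplus_i\omega_i$, and let $\Lambda$ measure $i$ and apply $\Lambda_i$. This catalyst is faithful, \eqref{eq:ref} holds, and $t=\bigoplus_ip_it_i$ has marginals exactly $\rho'$ and $\tau$. Moreover, $\Vert t-\rho'\otimes\tau\Vert_1\leq5\varepsilon+2\lambda$. Since
\begin{equation}
D(t\Vert\rho'\otimes\tau)=H(S'|C)_{\rho'\otimes\tau}-H(S'|C)_t,
\end{equation}
fact (F1) shows that the correlations vanish as $\lambda,\varepsilon\to0$.

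\medskip\noindent\textbf{Statement 1 implies statement 2.} Discarding the coin and applying $M_0$ or $N_0$ links the enlarged tuple to $\bX'$. Its largest Kraus space contains $K\otimes\langle i|$ for all $K\in\cK$ and $i\in\{0,1\}$. If $V$ is admissible for the original tuples, then
\begin{equation}
V(z)\otimes\sum_i(a_i/b_i)^{z/2}\,\ket{i}_E\langle i|
\end{equation}
is admissible for the enlarged source. It has the same output and has gain $g(V)+D(a\Vert b)$. So the enlarged problem has value at least $W+D(a\Vert b)>0$, and the previous part applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:sdp}}
\label{app:thm2}

\begin{proof}
In this proof, $C$ denotes numbers that can be bounded explicitly in terms of $h$, $\kappa$, $a_0$, $b_0$, $\dim S$, and $\Vert\sigma_1^{-1}\Vert$. Let $V$ be an admissible lattice family of spacing $h$ and arbitrary degree, with output $\rho'$ and gain $g\geq-a_0-1$. Such families exist by Lemma~\ref{lem:interior}(ii). We show that $g\leq C$ and that $W_{h,d}\geq g-C/\ln d$ for $d\geq C$. Together with Lemma~\ref{lem:round}, this proves the theorem.

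\medskip\noindent\textbf{Step 1: an a priori bound.}
Put $c_k:=\re\langle v(0),v_k\rangle$, so that $\sum_kc_k=1$ and $g=h\sum_kkc_k$. The trace of \eqref{eq:fourier} at $\delta=0$ gives $\sum_ke^{hk}\Tr[V_k\sigma_1V_k^\dagger]=1$. Hence $|c_k|\leq Ce^{-hk/2}$. Define a positive measure on $[-\pi,\pi]$ by
\begin{equation}
d\mu:=\frac{\Vert v(\theta)-v(0)\Vert_2^2}{2(1-\cos\theta)}\,\frac{d\theta}{2\pi}.
\end{equation}
The even part of the numerator is $2\sum_kc_k(1-\cos k\theta)$.

Let $u$ be an even real sequence with $u(0)=0$ whose central second difference $\nabla^2u$ has finite support, and put $G_u(\theta):=\frac12\sum_k\nabla^2u(k)\cos k\theta$. Then
\begin{equation}
u(k)=\int\frac{1-\cos k\theta}{1-\cos\theta}\,G_u(\theta)\frac{d\theta}{2\pi},
\end{equation}
because both sides are even, vanish at zero, and have the same second difference. It follows that
\begin{equation}
\sum_kc_ku(k)=\int G_u\,d\mu.
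\label{eq:kernel}
\end{equation}
For $u(k)=|k|$, we have $G_u=1$. Thus the total mass of $\mu$ is $\sum_k|k|c_k=2\sum_{k>0}kc_k-g/h$. This shows that $g\leq C$ and that $\mu$ has mass at most $C$. The bound on the gain holds for every admissible lattice family of spacing $h$, whatever its output.

\medskip\noindent\textbf{Step 2: choice of a scale.}
Put $\mathsf{m}(x):=\min\{x^2,|x|^{-1}\}$ and $\epsilon_\ell:=\int\mathsf{m}(\ell\theta)\,d\mu$. The sum $\sum_{i\geq0}\mathsf{m}(2^i\theta)$ is bounded uniformly in $\theta$. So for every integer $r\geq1$, some $\ell=2^i$ with $r\leq i<2r$ has $\epsilon_\ell\leq C/r$. Fix this $\ell$.

Let $\varphi$ be the unit vector in $\ell^2(\mathbb{Z})$ proportional to $\exp(-1/(1-k^2/\ell^2))$ for $|k|<\ell$ and zero elsewhere. Let $F:=\varphi*\varphi$. Then $F$ is even and supported on $|k|<2\ell$, with $|F|\leq F(0)=1$. Its differences of order $j\leq3$ are at most $C\ell^{-j}$. Define
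\begin{equation}
\psi_j:=\sum_k\varphi(j-k)v_k,\qquad e_j:=\psi_j-\varphi(j)v(0),\qquad\Vert e\Vert^2:=\sum_j\Vert e_j\Vert_2^2.
\end{equation}
The Fourier series of $\varphi$ satisfies $|\hat\varphi|\leq C\ell^{1/2}$ and, by summation by parts, $\theta^2|\hat\varphi|\leq C\ell^{-3/2}$. Parseval's identity then gives
\begin{equation}
\ell\Vert e\Vert^2=\ell\int2(1-\cos\theta)|\hat\varphi|^2\,d\mu\leq C\epsilon_\ell.
\label{eq:esmall}
\end{equation}

Next take $u(k)=|k|F(k)$. Since $G_u=-(1-\cos\theta)\hat u$, we have $|G_u|\leq C\ell^2\theta^2$. Also, $\nabla^2u-2F(1)\delta_0$ is the even sequence that equals $k\nabla^2F(k)+F(k+1)-F(k-1)$ for $k\geq0$. Its total variation is at most $C/\ell$, so summation by parts gives $G_u\leq1+C/(\ell|\theta|)$. Hence $G_u\leq1+C\,\mathsf{m}(\ell\theta)$, and \eqref{eq:kernel} yields $\sum_k|k|c_kF(k)\leq\sum_k|k|c_k+C\epsilon_\ell$. The decay of $c_k$ gives $\sum_{k>0}k|c_k||1-F(k)|\leq C/\ell$. Combining these two estimates,
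\begin{equation}
\sum_kkc_kF(k)\geq g/h-C\epsilon_\ell-C/\ell.
\label{eq:smoothgain}
\end{equation}

\medskip\noindent\textbf{Step 3: truncation.}
Define the windows $Q_j[\zeta]:=\sum_{|i|<\ell}\varphi(i)V_{j+i}\zeta^i$, with Gram matrices $\Gamma_j$ on $\mathbb{C}^{2\ell-1}\otimes\cK$. Passing from $V$ to $\bigoplus_j\zeta^jQ_j$ multiplies the $(k,k')$ block of the Gram matrix by $F(k-k')$. By \eqref{eq:fourier}, the new family is admissible.

We have $Q_j[1]\rho^{1/2}=\psi_j$. Multiplying $Q_j$ by $\zeta^j$ does not change its contribution to \eqref{eq:A1} or to the output. It multiplies its contribution to \eqref{eq:A2} by $e^{hj}$, and it adds $hj\Vert\psi_j\Vert_2^2$ to its gain. The gains of the unshifted $Q_j$ sum to $-h\sum_kk\varphi(k)^2=0$, because convolution with $(v_k)_k$ is an isometry on scalar sequences.

Let $\Gamma_*$ be the Gram matrix of the uniform mixture of $\zeta^iV_*$ over $|i|<\ell$, where $V_*$ is a Stinespring isometry of $N_0$. It contributes $I$ to \eqref{eq:A1} and zero to the gain. It contributes $\sigma'_j/c_*$ to \eqref{eq:A2}, for some $c_*\in[e^{-h\ell},1]$. By Lemma~\ref{lem:interior}(i), $\Gamma_*\geq I/(C\ell)$. Put
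\begin{equation}
\Phi:=\sum_{|j|\geq\ell}\Gamma_j+\ell^{-2}\Gamma_*,\qquad
\Psi:=\sum_{|j|\geq\ell}e^{hj}\Gamma_j+\ell^{-2}c_*\Gamma_*.
\end{equation}
We have $\sum_j\Tr\Gamma_j=\dim S$ and $\sum_je^{hj}\Tr\Gamma_j\leq Ce^{h\ell}$. So both $\Phi$ and $\Psi$ lie between $e^{-C\ell}I$ and $e^{C\ell}I$. Lemma~\ref{lem:two} applies with $a=hB$, for an integer $B\leq C\ell$. Let $Q_\pm$ have Gram matrices $\Phi_\pm$. By linearity,
\begin{equation}
\tilde V:=(1+\ell^{-2})^{-1/2}\Big(\bigoplus_{|j|<\ell}\zeta^jQ_j\oplus\zeta^BQ_+\oplus\zeta^{-B}Q_-\Big)
\end{equation}
is admissible, and its degree is at most $C\ell$.

Since $\psi_j=e_j$ for $|j|\geq\ell$, the gain of $\tilde V$ satisfies
\begin{equation}
(1+\ell^{-2})\,g(\tilde V)/h\geq\sum_{|j|<\ell}j\Vert\psi_j\Vert_2^2-B(\Vert e\Vert^2+\ell^{-2}).
\end{equation}
Expanding $\psi_j=\varphi(j)v(0)+e_j$ and using $2\sum_jj\varphi(j)\varphi(j-k)=kF(k)$, we get
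\begin{equation}
\sum_{|j|<\ell}j\Vert\psi_j\Vert_2^2\geq\sum_kkc_kF(k)-\ell\Vert e\Vert^2.
\end{equation}
Therefore \eqref{eq:esmall} and \eqref{eq:smoothgain} give $g(\tilde V)\geq g-C/r$.

\medskip\noindent\textbf{Step 4: correcting the output.}
The output of $\tilde V$ lies in $\cA$, within distance $C(\Vert e\Vert+\ell^{-2})\leq C\ell^{-1/2}$ of $\rho'$. Lemma~\ref{lem:interior}(ii), with $a=h\lceil a_0/h\rceil$, gives a lattice family whose output lies at distance $b_0$ from $\rho'$ in the opposite direction. Mixing it in with weight at most $C\ell^{-1/2}$ makes the output exactly $\rho'$. This costs at most $C\ell^{-1/2}$ in gain. The resulting family has degree at most $C4^r$ and gain at least $g-C/r$. Choosing the largest $r$ with $C4^r\leq d$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:pairs}}
\label{app:thm3}

\begin{proof}
Write $q:=\Tr[P\sigma]$ and $q':=\Tr[P'\sigma']$, and let $P^\perp:=I-P$.

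\medskip\noindent\textbf{Necessity.} Let a catalyst convert the pairs, and let $R$ be the support projection of $\tau$. The support of $t$ lies in $P'\otimes R$, so $\Lambda$ maps operators supported on $P\otimes R$ to operators supported on $P'\otimes R$.

For (a), recall that $\sigma^{[1]}$ is the largest positive operator that is supported on $P$ and dominated by $\sigma$ \cite{AT}. It is also multiplicative under tensor products. Hence
\begin{equation}
\Lambda(\sigma^{[1]}\otimes\omega^{[1]})\leq\sigma'^{[1]}\otimes\omega^{[1]},
\end{equation}
where $\omega^{[1]}$ is defined using $R$, and here $\sigma^{[1]}=P\sigma$. Taking traces gives $q\leq\Tr\sigma'^{[1]}$. Lemma~\ref{lem:cancel} gives $D(\rho\Vert\sigma)\geq D^{[1]}(\rho'\Vert\sigma')$. Equality would give a channel from $(\rho,P\sigma)$ to $(\rho',\sigma'^{[1]})$. We could then measure $P$, apply this channel on one outcome, and prepare a state proportional to $\sigma'-\sigma'^{[1]}$ on the other. This would convert the pairs without a catalyst, contrary to assumption.

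For (b), the inclusion of supports gives $\Lambda^\dagger(P'\otimes R)\geq P\otimes R$. Evaluating on $\sigma\otimes\omega$ gives $q\leq q'$.

Suppose that $q<q'$. The chain \eqref{eq:chain}, with $\sigma,\sigma',\omega$ in place of $\alpha,\alpha',\vartheta$, gives $D(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma')$. Equality would imply $t=\rho'\otimes\tau$ and, by (F2), the existence of a reverse conversion. This would give $q'\leq q$, so the inequality is strict.

Suppose that $q=q'$. Since $\sigma\otimes\omega$ is invertible, $\Lambda^\dagger(P'\otimes R)=P\otimes R$. The Kraus operators of $\Lambda$ then intertwine these two projections, and so
\begin{equation}
\Lambda(P\sigma P\otimes R\omega R)=P'\sigma'\otimes R\omega R.
\end{equation}
Lemma~\ref{lem:cancel} gives $D^{[-1]}(\rho\Vert\sigma)\geq D(\rho'\Vert\sigma')$. As in (a), equality would give a conversion without a catalyst, by measuring $P$ first.

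\medskip\noindent\textbf{Sufficiency in (b).} By Theorem~\ref{thm:main}, it is enough to link the pairs and to find an admissible family with output $\rho'$ and positive gain. Put $A':=P'\sigma'$. Terms containing $P^\perp$ are omitted when $P^\perp=0$. Define
\begin{equation}
N(X):=\Tr[PX]\,\frac{A'}{q'}+\Tr[P^\perp X]\,\frac{\sigma'-(q/q')A'}{1-q}.
\end{equation}
Define $M$ by the same formula, with $\rho'$ in place of the first state $A'/q'$. These channels link the pairs. If $q<q'$, their Kraus space consists of all operators that map the range of $P$ into that of $P'$. If $q=q'$, it consists of all $K$ with $KP=P'K$.

Suppose first that $q<q'<1$. For $\delta\in(0,1)$, let
\begin{gather}
J:=P+\sqrt{1-\delta}\,P^\perp,\qquad\tilde\sigma:=J\sigma J,\qquad\tilde\rho:=(1-\delta)\rho+\delta\sigma,\\
\xi:=\frac{\sigma'-A'}{1-q'},\qquad c:=\frac{1-q'}{\delta(1-q)},
\end{gather}
and define
\begin{equation}
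V(z):=\Big(\kket{A'^{z/2}\rho'^{(1-z)/2}}\otimes\tilde\rho^{z/2}\tilde\sigma^{-z/2}J\Big)\oplus\Big(\sqrt\delta\,c^{z/2}\kket{\xi^{1/2}}\otimes P^\perp\Big),
\label{eq:explicit}
\end{equation}
with powers of $A'$ and $\rho'$ taken on the range of $P'$. The Kraus operators of the first summand have range in $P'$, and those of the second vanish on the range of $P$, so all of them lie in $\cK$. The two summands contribute $J^2$ and $\delta P^\perp$ to \eqref{eq:A1}. They contribute $A'$ and $\sigma'-A'$ to \eqref{eq:A2}. Thus $V$ is admissible. Since $J\rho=\rho$ and $P^\perp\rho=0$, its output is $\rho'$ and its gain is
\begin{equation}
\Tr[\rho(\ln\tilde\rho-\ln\tilde\sigma)]-D(\rho'\Vert\sigma').
\end{equation}
As $\delta\to0$, this tends to $D(\rho\Vert\sigma)-D(\rho'\Vert\sigma')>0$. If $q<q'=1$, the same argument works with $J=I$ and without the second summand.

If $q=q'$, use \eqref{eq:explicit} with $\delta=1$, $J=P$, $\tilde\sigma=P\sigma P$, and $\tilde\rho=\rho$, taking their powers on the range of $P$. Its Kraus operators satisfy $KP=P'K$. The same computation shows that it is admissible, with gain $D^{[-1]}(\rho\Vert\sigma)-D(\rho'\Vert\sigma')>0$.

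\medskip\noindent\textbf{Sufficiency in (a).} Consider the pair $(\rho'\oplus0,\ \sigma'^{[1]}\oplus(1-\Tr\sigma'^{[1]}))$, on the range of $P'$ together with one extra level. The extra level is omitted if $\Tr\sigma'^{[1]}=1$. The relative entropy of this pair is $D^{[1]}(\rho'\Vert\sigma')$, its min-relative entropy is $-\ln\Tr\sigma'^{[1]}$, and its support commutes with its reference. Since $D^{[-1]}(\rho\Vert\sigma)=D(\rho\Vert\sigma)$, the construction for (b) converts the source to this pair. Now replace the extra level by a state proportional to $\sigma'-\sigma'^{[1]}$. This produces $(\rho',\sigma')$ and does not increase the correlations.
\end{proof}

\section{Proof of Theorem~\ref{thm:laws}}
\label{app:thm4}

\begin{proof}
The case $s=0$ follows from \eqref{eq:chain}, so let $s\in(0,1]$. By polar decomposition, $\sigma^{-s/2}P$ is an isometry times $(\sigma^{[s]})^{-s/2}$. Hence $\Vert X\Vert_{s,\sigma}=\Vert X\Vert_{s,\sigma^{[s]}}$ for all $X$ supported on $P$. The same holds on $SC$ and on $S'C$, where the operators involved are $\alpha:=\sigma^{[s]}\otimes\omega^{[s]}$ and $\alpha':=\sigma'^{[s]}\otimes\omega^{[s]}$.

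Restrict $\Lambda$ to operators supported on $P\otimes R$, where $R$ is the support projection of $\tau$. By (F4), this restriction is a contraction from $\Vert\cdot\Vert_{r,\alpha}$ to $\Vert\cdot\Vert_{r,\alpha'}$ at $r=s$. It is also a contraction at $r=0$, where both norms are the trace norm. By interpolation, it is a contraction for all $0<r<s$. Applying it to $\rho\otimes\tau$ and letting $r\to0$, we obtain
\begin{equation}
D^{[s]}(\rho\Vert\sigma)+D^{[s]}(\tau\Vert\omega)\geq D(t\Vert\alpha')\geq D^{[s]}(\rho'\Vert\sigma')+D^{[s]}(\tau\Vert\omega).
\end{equation}
This proves \eqref{eq:laws}.

For the second claim, let $\sigma=\sigma'\propto\operatorname{diag}(1,e^{-1},e^{-2},e^{-3})$, and write
\begin{equation}
b(x)=\sum_{k=0}^3b_kx^k:=(x-1)(x-e^{s_1})(x-e^{s_2}).
\end{equation}
Let $\rho$ and $\rho'$ be pure states with diagonal entries $1/4$ and $1/4-\varepsilon b_k$, respectively, for a small $\varepsilon>0$. For pure states, $D^{[s]}(\rho\Vert\sigma)=s^{-1}\ln\Tr[\rho\sigma^{-s}]$ and $D_0=D^{[-1]}$. So the decrease in $D^{[s]}$ has the sign of $b(e^s)/s$, or of $b'(1)$ when $s=0$. This sign is negative on $(s_1,s_2)$ and positive on $[-1,1]\setminus[s_1,s_2]$.
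\end{proof}

\section{Proofs of Corollaries~\ref{cor:small} and \ref{cor:classical}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
If $\Vert\rho'-\sigma'\Vert_1\leq\varepsilon$, discard the input and prepare $\sigma'$. Otherwise, Pinsker's inequality gives $D(\rho'\Vert\sigma')\geq\varepsilon^2/2$. Put $h:=\varepsilon^3/32$ and
\begin{equation}
\rho'':=(1-\varepsilon/4)\rho'+(\varepsilon/4)\sigma',\qquad\tilde\rho:=(1-h)\rho+h\sigma.
\end{equation}
The channels that discard the input and prepare $\rho''$ or $\sigma'$ link $(\rho,\sigma)$ to $(\rho'',\sigma')$. Their Kraus space contains all operators, and Lemma~\ref{lem:interior}(i) holds with $\kappa=e^{2\beta}$.

Take the family \eqref{eq:basic} with $\rho''$ in place of $\rho'$ and $\tilde\rho$ in place of $\rho$. It is admissible, its output is $\rho''$, and its frequencies are $O(\beta+\ln(1/h))$. By operator monotonicity of the logarithm and convexity of $D$, its gain is
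\begin{equation}
\Tr[\rho(\ln\tilde\rho-\ln\sigma)]-D(\rho''\Vert\sigma')\geq\ln(1-h)+\varepsilon^3/8\geq2h.
\end{equation}
Lemma~\ref{lem:round} gives a lattice family of spacing $h$, gain at least $h$, and degree polynomial in $\beta/\varepsilon$. Apply Lemma~\ref{lem:ladder} with $\varepsilon/10$ in place of $\varepsilon$, and use $\Vert\rho''-\rho'\Vert_1\leq\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
\textbf{Necessity.} Measure the system output. The channel is then described by completely positive maps $\Lambda_{x'|x}$ on $C$, with $\sum_xq_j(x)\Lambda_{x'|x}(\omega)=q'_j(x')\omega$. For each $x'$, let $f$ be a linear form that attains the minimum defining $\phi$ at $\bq'(x')$. Then
\begin{equation}
\sum_x\phi(\bq(x))\Lambda_{x'|x}(\omega)\leq\sum_xf(\bq(x))\Lambda_{x'|x}(\omega)=\phi(\bq'(x'))\,\omega.
\end{equation}
The chain \eqref{eq:chain} now gives $D(p\Vert\phi(\bq))\geq D(p'\Vert\phi(\bq'))$.

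\medskip\noindent\textbf{Sufficiency.} The given stochastic matrix and the channel preparing $p'$ link the tuples, and $\cK$ contains all operators. Let $\pi(x,x')=p(x)M(x'|x)$ be a strictly positive coupling of $p$ and $p'$. Let $N$ be a strictly positive matrix, not necessarily stochastic, with $Nq_j=q'_j$ for all $j$. The incoherent family
\begin{equation}
\bigoplus_{x,x'}M(x'|x)^{(1-z)/2}N(x'|x)^{z/2}\,\ket{x'}\langle x|
\end{equation}
is admissible, with output $p'$ and gain $\sum_{x,x'}\pi\ln(pN/\pi)$. Let $W_0$ be the supremum of these gains. By concavity, it does not change if $\pi$ is allowed to have zeros.

The constraints on $N$ are strictly feasible, so we may apply Lagrange duality to them. The multipliers are linear forms $f_{x'}$ that are positive at every $\bq(x)$. The minimax theorem \cite{Sion} then gives
\begin{equation}
W_0=\inf_f\max_\pi\Big[\sum_{x,x'}\pi(x,x')\ln\frac{p(x)}{f_{x'}(\bq(x))}+\sum_{x'}f_{x'}(\bq'(x'))-1\Big].
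\end{equation}
Fix $f$. By linear programming duality for the maximum over $\pi$, there are real numbers $l(x')$ such that the inner maximum equals
\begin{equation}
D(p\Vert\phi(\bq))-\sum_{x'}p'(x')l(x')+\sum_{x'}f_{x'}(\bq'(x'))-1,
\qquad\text{where }\phi:=\min_{x'}e^{-l(x')}f_{x'}.
\end{equation}
We have $f_{x'}(\bq'(x'))\geq e^{l(x')}\phi(\bq'(x'))$. The inequality $e^lu-p'l\geq p'-p'\ln(p'/u)$, for $u>0$, then shows that the last display is at least $D(p\Vert\phi(\bq))-D(p'\Vert\phi(\bq'))$. Hence $W_0\geq\Delta>0$.

Now run the proof of Theorem~\ref{thm:main} with one of these families, choosing $h$ so that $e^h$ is rational. Every family used in that proof is incoherent, and $\omega$ has rational entries. Let $\mathcal{D}$ dephase the catalyst in the basis of flags, ground states, clock values, and positions. For an incoherent family, $\cU$ commutes with $\mathcal{D}$. Also, $\mathcal{D}\cB=\mathcal{D}\cB\mathcal{D}$, and the failure probability of $\cB$ depends only on the diagonal of its input. Thus
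\begin{equation}
(\id\otimes\mathcal{D})\Lambda=(\id\otimes\mathcal{D})\Lambda(\id\otimes\mathcal{D}).
\end{equation}
Dephasing both outputs therefore gives a classical channel that performs the conversion with the catalyst $(\mathcal{D}(\tau),\omega)$.

Finally, we use the embedding channel of \cite{Brandao,RW}. It splits each letter of the catalyst into a number of equiprobable letters proportional to its probability under $\omega$, and it is undone by merging them. Merging before the channel and splitting after it replaces the catalyst by a pair $(r,\eta)$ of full support, with $\eta$ uniform. Neither dephasing nor splitting increases the correlations.
\end{proof}

\end{document}
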